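# The Price of Interval Cuts in Successive Discretization for Stochastic Programming with Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage stochastic linear program with independent right-hand sides is usually discretized by cutting one random variable at a time at a threshold. Independence would be preserved just as well if the variable were divided along an arbitrary set. We ask how many cells the restriction to thresholds costs, assuming complete fixed recourse and bounded, continuously distributed data. The lower bound given by any $N$ cells produced by successive independence-preserving splits can be matched by threshold cuts with $\exp(O(\ln^2N\,\ln^2(1/\delta)\,\ln\ln(N/\delta)))$ cells, up to $\delta$ times a range parameter of the recourse cost. This estimate depends on neither the dimension nor the distributions. A larger quasi-polynomial estimate holds for every partition into product sets. Conversely, there are problems that $N$ split cells solve almost exactly, while any partition into boxes needs $\exp(\Omega((\ln N/\ln\ln N)^2))$ cells to close half of the gap left by the expected value problem. Thus at accuracy $\delta=(\ln N)^{-2}$ the worst-case price is $\exp((\ln N)^{2+o(1)})$. If cuts are allowed only at conditional means, the price can be exponential in $N$.

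## Introduction

Hiller [9] approximates a stochastic program with recourse by a sequence of linear programs. The support of the random right-hand side is partitioned, each cell is replaced by its conditional mean, and one cell at a time is divided in two. He requires the components to remain independent within each cell, so that the step can be repeated, and he observes that this forces each division to involve a single component. He then describes the division by an index and a cut point.

The cut point is a further restriction. Independence also survives if we separate the middle values of a component from its extreme values, or divide its range along any other set. Such a division looks useless for a convex cost, because it need not move the conditional mean at all. It can, however, tell us cheaply which components deserve to be cut afterwards. This paper asks how much it can save.

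The saving can be superpolynomial, and it is at most quasi-polynomial in $N/\delta$. Assume complete fixed recourse and bounded, independent, continuously distributed data. Theorem 4.1 replaces any $N$ cells obtained by independence-preserving splits with $M$ cells obtained by cuts, where
$$\ln M=O\big(\ln^2N\,\ln^2(1/\delta)\,\ln\ln(N/\delta)\big).$$
The optimal value falls by at most $\delta R$, where $R$ is the range parameter defined in Section 1. Theorem 5.1 and its corollary show that the power $\ln^2N$ cannot be lowered, even if arbitrary partitions into boxes are admitted. In that example, a box partition with too few cells also selects the wrong first-stage decision. Theorem 5.2 shows that cutting only at conditional means, as Hiller's second algorithm does, admits no comparable guarantee.

Boxes are the customary cells in successive approximation (see [3], [10]). Adaptive partition methods [8] use oblique cells and give up independence. We know of no earlier comparison between boxes and the other cells that preserve independence.

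The closest results concern mechanisms with limited communication. Blumrosen, Nisan and Segal [6] and Blumrosen and Feldman [5] showed that interval reports are optimal when independent agents report simultaneously and the objective is multilinear. Kos [11] studied sequential questions put to two buyers. We use the basic observation of [5] and [6], that with the other components fixed one is maximizing over affine functions of a single variable. By itself this observation leads to a grid, whose size can be exponential in the dimension.

Quasi-polynomial conversions of partitions and covers into trees go back to Aho, Ullman and Yannakakis [1], Ehrenfeucht and Haussler [7] and Yannakakis [13], and the counting in our Lemma 2.1 follows theirs. Those conversions ask questions of the kind already present in the given cells. Similarly, the guarantees of Blanc, Lange and Tan [4] for real-valued features compare threshold trees with threshold trees. Our task is to change the kind of question, and convexity is what makes this possible.

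There are five sections. Section 1 fixes the problem and the classes of partitions. Section 2 derives an exchange step on one component, which is the main new argument. Section 3 iterates it for a fixed convex function, and Section 4 restores the first-stage decision. Section 5 gives the two examples.

## Section 1: The Problem

In the notation of [9], the problem is
$$(P)\qquad \min\ c_xx+E[c_yy]\quad\text{s.t.}\quad A_xx=b,\quad A_yx+By=\xi,\quad x\ge0,\ y\ge0 .$$

**Assumption 1:** The components $\xi^1,\dots,\xi^m$ are independent. Each takes values in a compact interval $\Xi^i$. Either $\Xi^i$ is a single point or $\xi^i$ has a continuous distribution function.

**Assumption 2:** The set $\Gamma=\{\gamma:\gamma B\le c_y\}$ is nonempty and bounded, so that recourse is complete. The expected value problem (EV) has a finite optimum.

Write $\Xi=\prod_i\Xi^i$, and let $\mathbb P$ be the law of $\xi$. The recourse function is $Q(v)=\max_{\gamma\in\Gamma}\gamma v$. Errors will be measured against
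$$R=\max\{(\gamma-\gamma')(\xi-\xi'):\ \gamma,\gamma'\in\Gamma,\ \xi,\xi'\in\Xi\}.$$

For a finite Borel partition $\mathcal C$ of $\Xi$, put $\xi_C=E[\xi\mid C]$ and
$$z(\mathcal C)=\min\Big\{c_xx+\sum_{C\in\mathcal C}\mathbb P(C)\,Q(\xi_C-A_yx):\ A_xx=b,\ x\ge0\Big\}.$$
Cells of probability zero are omitted from all such sums. Jensen's inequality and the definition of $R$ give $z_{(EV)}\le z(\mathcal C)\le z_{(P)}\le z_{(EV)}+R$. By linear programming duality, $z(\mathcal C)$ is also the value of the modified dual of [9]:
$$\max\ \pi b+\sum_C\mathbb P(C)\gamma_C\xi_C\quad\text{s.t.}\quad \pi A_x+\sum_C\mathbb P(C)\gamma_CA_y\le c_x,\quad\gamma_C\in\Gamma.\tag{1.1}$$

**Definition 1.1:** A **product set** is a set $C=\prod_iC^i$ with Borel factors. It is a **box** if its factors are intervals. A **split** divides a cell according to whether $\xi^r\in A$, for one index $r$ and one Borel set $A$. The split is a **cut** if $A$ is a half-line. A **split partition** is obtained from a single cell by successive splits, and a **cut partition** by successive cuts. A **product partition** is any partition into product sets, and a **box partition** is any partition into boxes.

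The procedures of [9] produce cut partitions. The next lemma makes precise the remark in [9] on independence.

**Lemma 1.1:** Up to null sets, the components of $\xi$ are independent conditionally on a set $C$ of positive probability if and only if $C$ is a product set. Up to null sets, every division of such a set into two such sets is a split.

**Proof:** If the conditional law is a product law, its density $1_C/\mathbb P(C)$ is the product of its marginal densities. Hence $C$ is the product of the sets on which these densities are positive. The converse is clear.

Now let $C$ be divided into product sets $C'$ and $C''$ of positive probability. If two factors of $C'$ had smaller probability than the corresponding factors of $C$, then every factor of $C''=C\setminus C'$ would fill the corresponding factor of $C$. This would give $\mathbb P(C')=0$. ☒

Split partitions are therefore exactly what successive binary refinement can produce while preserving independence.

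## Section 2: Derivation of the Exchange Step

In this section we fix an integer $N\ge8$, a number $0<\rho\le1/100$, a box $\Omega$ of positive probability, and a convex function $\varphi$ with $\rho\le\varphi\le2$ on $\Omega$. Put
$$\theta=1/\ln N,\qquad q=1/(1-\theta).$$
For nonnegative vectors $w$ and $G$, Hölder's inequality reads
$$\sum_\ell w_\ell^\theta G_\ell\le\Big(\sum_\ell w_\ell\Big)^\theta\|G\|_q.\tag{2.1}$$

**Definition 2.1:** A **packing** of $\Omega$ is a list of at most $N$ members $(C_\ell,h_\ell)$. The $C_\ell$ are pairwise disjoint product subsets of $\Omega$, and the $h_\ell$ are affine functions with $h_\ell\le\varphi$ on $\Omega$. The **gain** of a member is $G_\ell=(\int_{C_\ell}h_\ell\,d\mathbb P)^+$. Members of zero gain are always discarded. The **score** of the packing is $\Phi=\|G\|_q$, and the **weight** of a member is $w_\ell=G_\ell^q/\Phi^q$.

The weights sum to one and give equality in (2.1). We write $w(Z)=\sum_{\ell\in Z}w_\ell$. The score is within a factor $e$ of the total gain, but it rewards concentrating that gain on few members. This small reward will pay for the additional cuts.

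**Definition 2.2:** Two sets $Z,Z'$ of members are **$r$-separated** if $C_\ell^r\cap C_{\ell'}^r=\emptyset$ for all $\ell\in Z$ and $\ell'\in Z'$. A packing is **nested** if it has at most one member, or if it is the union of two nonempty nested packings that are $r$-separated for some $r$.

The cells of a split partition form a nested family. Both disjointness and nestedness survive the deletion of members. They also survive any change of factors under which disjoint pairs of factors remain disjoint.

We treat two cases together. In the nested case all packings are nested, and in the general case they are unrestricted. Define
$$\Lambda=\log_2\frac{2N}\rho,\qquad u_0=\frac\theta{4\Lambda},\qquad k=3+\Big\lceil\frac{24\ln(2/\rho)}{\theta u_0}\Big\rceil,$$
$$\sigma=\frac{\theta^2}{12(1+\log_2k)}\ \ \text{(nested case)},\qquad\sigma=\frac{\theta u_0}{12\ln(kN)}\ \ \text{(general case)}.\tag{2.2}$$
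In both cases $\sigma\le\theta$. For the rest of this section, consider a packing with $n$ members such that
$$n\ge2,\qquad\Phi\ge\rho\,\mathbb P(\Omega),\qquad w_\ell\ge1/N\ \text{ for all }\ell.\tag{2.3}$$

**Lemma 2.1:** There are an index $r$, nonempty $r$-separated sets $Z,Z'$, and a number $u\in[u_0,1]$ such that, with $\beta=w(Z')$,
$$(1-w(Z))^\theta\le e^{-u},\qquad\sigma\ln(k/\beta)\le\theta u/12.\tag{2.4}$$

**Proof:** In the nested case, take the two parts in Definition 2.2, named so that $\beta\le1/2$. Put $u=\theta\ln(1/\beta)$, which lies in $[\theta\ln2,1]$. The first inequality in (2.4) is then an equality. The second follows from $\ln(k/\beta)\le(1+\log_2k)\ln(1/\beta)$.

In the general case, $2\mathbb P(C_\ell)\ge G_\ell=w_\ell^{1/q}\Phi\ge\rho\mathbb P(\Omega)/N$, so $\mathbb P(C_\ell\mid\Omega)\ge2^{-\Lambda}$. Call an index $i$ thin for $\ell$ if $\mathbb P(\xi^i\in C_\ell^i\mid\Omega)\le1/2$. Each member has at most $\Lambda$ thin indices.

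For each pair of members, choose an index at which their factors are disjoint. It is thin for at least one of the two, and we assign the pair to one such member. Let $Y_\ell$ be the set of partners in the pairs assigned to $\ell$. Then
$$\sum_\ell w_\ell\,w(Y_\ell)=\tfrac12\sum_\ell w_\ell(1-w_\ell),$$
so $w(Y_\ell)\ge(1-w_\ell)/2$ for some $\ell$. For one index $r$, some $Y\subseteq Y_\ell$ with $w(Y)\ge(1-w_\ell)/(2\Lambda)>0$ is therefore $r$-separated from $\{\ell\}$.

Let $Z$ be the heavier of $\{\ell\}$ and $Y$, and let $Z'$ be the other. Then $w(Z)\ge1/(4\Lambda)$ and $\beta\ge1/N$, so (2.4) holds with $u=u_0$. ☒

We now reoptimize the $r$th factors with all other factors held fixed. Let $\mu$ be the law of $\xi^r$, and let $p=\prod_{i\ne r}\mathbb P(\xi^i\in\Omega^i)$. Let $g_\ell(t)$ be the integral of $h_\ell$ over $\prod_{i\ne r}C_\ell^i$ with the $r$th component fixed at $t$. This function is affine, and $G_\ell=\int_{C_\ell^r}g_\ell\,d\mu$.

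Call a set $S$ of members **compatible** if no two of them have disjoint $r$th factors. The empty set is compatible, and so is every subset of a compatible set. No compatible set meets both $Z$ and $Z'$. For $t\in\Omega^r$ define
$$V(t)=\max_S\sum_{\ell\in S}w_\ell^\theta g_\ell(t),\qquad W(t)=\max\Big\{\rho p,\ \max_S\big\|(g_\ell(t)^+)_{\ell\in S}\big\|_q\Big\},$$
where $S$ ranges over compatible sets. Informally, $V$ is the value of $t$ under the present weights, and $W$ is its value if the weights may be chosen after seeing $t$.

The function $W$ is convex. The members of a compatible set have disjoint projections on the other components, so $\rho p\le W\le2p$. Since $\{\ell:t\in C_\ell^r\}$ is compatible for every $t$,
$$\int_{\Omega^r}V\,d\mu\ge\sum_\ell w_\ell^\theta G_\ell=\Phi.\tag{2.5}$$
List the compatible sets in order of increasing cardinality, and let $S(t)$ be the first one attaining $V(t)$. Then $g_\ell(t)>0$ for all $\ell\in S(t)$.

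Call $t$ **quiet** if $W(t)\le e^{\theta u/6}V(t)$. Let $I_0$ be the convex hull of the quiet points, which may be empty. At a point that is not quiet, learning $t$ raises the score. The next lemma shows that between quiet points the members of $Z'$ are not needed.

**Lemma 2.2:** If $t\in I_0$, then $S(t)\cap Z'=\emptyset$.

**Proof:** Put $\kappa=u/6$. Let $t_1\le t\le t_2$ with $t_1,t_2$ quiet, and write $S_j=S(t_j)$. Since $W>0$, we have $V(t_j)>0$. Define a probability vector $v^j$ on $S_j$ by
$$v_\ell^j=w_\ell^\theta g_\ell(t_j)/V(t_j),$$
and let $d_j=\sum_{\ell\in S_j}v_\ell^j\ln(v_\ell^j/w_\ell)$. By (2.1) and Jensen's inequality,
$$W(t_j)\ge\sum_{\ell\in S_j}(v_\ell^j)^\theta g_\ell(t_j)=V(t_j)\sum_{\ell\in S_j}v_\ell^j\,(v_\ell^j/w_\ell)^\theta\ge V(t_j)\,e^{\theta d_j}.$$
Hence $d_j\le\kappa$.

We use two standard consequences of Jensen's inequality for relative entropy. The first is $-d_j\le\ln w(S_j)$, which gives $w(S_j)\ge1-\kappa$. The second is that, for any set $X$ of members,
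$$v^j(X)-d_j=\sum_{\ell\in S_j}v_\ell^j\ln\frac{w_\ell\,e^{1_X(\ell)}}{v_\ell^j}\le\ln\big(1+(e-1)w(X)\big)\le(e-1)w(X).$$
Taking for $X$ the complement of $S_{3-j}$ gives $v^j(S_1\cap S_2)\ge1-e\kappa\ge1-u/2$.

Consider the affine function $L=\sum_{\ell\in S_1\cap S_2}w_\ell^\theta g_\ell$, which satisfies $L\le V$ everywhere. At both $t_1$ and $t_2$,
$$L\ge(1-u/2)V\ge cW,\qquad\text{where } c=(1-u/2)e^{-\theta u/6}.$$
Since $0<u\le1$, we have $c\ge2^{-u}e^{-u/6}>e^{-u}$. The function $L-cW$ is concave, so it is nonnegative at $t$ as well. Therefore $V(t)>e^{-u}W(t)$.

On the other hand, a compatible set $S$ that meets $Z'$ avoids $Z$. By (2.1) and (2.4), it satisfies $\sum_{\ell\in S}w_\ell^\theta g_\ell(t)\le e^{-u}W(t)$. Such a set cannot be $S(t)$. ☒

**Lemma 2.3:** At most $k$ cuts divide $\Omega$ into boxes $\Omega_j$ with the following properties. Each $\Omega_j$ carries a packing with fewer than $n$ members, which is nested in the nested case. The scores $\Phi_j$ of these packings satisfy
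$$\sum_j\omega_j^\sigma\Phi_j\ge\Phi$$
for some numbers $\omega_j\ge0$ with $\sum_j\omega_j\le1$.

**Proof:** Classify the points of $\Omega^r$ by the integer part of $12\ln(W(t)/(\rho p))/(\theta u_0)$. Since $W$ is convex, each class consists of at most two intervals. Removing $I_0$ increases the total number of intervals by at most one. Thus $\Omega^r\setminus I_0$ is divided into at most $k$ intervals $I_1,I_2,\dots$, on each of which $W$ varies by a factor of at most $e^{\theta u/12}$.

Let $\Omega_j=\{\xi\in\Omega:\xi^r\in I_j\}$. Put $\omega_0=1-\beta$, and $\omega_j=\beta/k$ for $j\ge1$. Boxes of probability zero receive the empty packing.

On $\Omega_0$, replace each $C_\ell^r$ by $\{t\in I_0:\ell\in S(t)\}$. Disjoint factors remain disjoint because $S(t)$ is compatible. The members of $Z'$ disappear by Lemma 2.2. Hence (2.1) gives
$$\int_{I_0}V\,d\mu\le(1-\beta)^\theta\Phi_0\le\omega_0^\sigma\Phi_0.$$

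For $j\ge1$, let $t_j=E[\xi^r\mid\xi^r\in I_j]$. If $W(t_j)=\rho p$, use the single member consisting of $\Omega_j$ and the constant function $\rho$. Otherwise, keep only the members of a compatible set attaining $W(t_j)$, and give each of them the $r$th factor $I_j$. This set omits all of $Z$ or all of $Z'$. No two of its members had disjoint $r$th factors, so disjointness and nestedness persist.

In either case there are fewer than $n$ members, and
$$\Phi_j=\mu(I_j)W(t_j)\ge e^{-\theta u/12}\int_{I_j}W\,d\mu\ge e^{\theta u/12}\int_{I_j}V\,d\mu,$$
because no point of $I_j$ is quiet. By (2.4), $\omega_j^\sigma\ge e^{-\theta u/12}$. Summing over $j$ and applying (2.5) completes the proof. ☒

## Section 3: Analysis for a Fixed Convex Function

For a partition $\mathcal S$ and a function $f$, write $J_f(\mathcal S)=\sum_{D\in\mathcal S}\mathbb P(D)f(\xi_D)$. The **depth** of a cut partition is the largest number of cuts on a branch of its tree. The next two lemmas keep the setting of Section 2 but do not assume (2.3).

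**Lemma 3.1:** Let a packing of $\Omega$ have score $\Phi$ and at most $n$ members, where $1\le n\le N$. There are a cut partition $\mathcal S$ of $\Omega$ of depth at most $(n-1)k+m$, and numbers $\omega_D\ge0$ with sum at most one, such that
$$\sum_{D\in\mathcal S}\omega_D^\sigma\,\mathbb P(D)\varphi(\xi_D)\ge(1-1/N)^{n-1}\Phi.$$

**Proof:** We use induction on $n$, for all boxes at once. If $\Phi<\rho\mathbb P(\Omega)$, the trivial partition with $\omega_\Omega=1$ suffices.

Suppose there is one member $(C,h)$. For $r=1,\dots,m$ in turn, replace $C^r$ by $\{t\in\Omega^r:g(t)>0\}$, where $g$ is the integral of $h$ over the current other factors. No replacement decreases $\int_Ch\,d\mathbb P$. The result is a box $D$ that can be isolated by $m$ cuts, and $\mathbb P(D)\varphi(\xi_D)\ge\int_Dh\,d\mathbb P\ge\Phi$. Set $\omega_D=1$.

Suppose there are at least two members. If some $w_\ell<1/N$, delete that member. The score is multiplied by $(1-w_\ell)^{1/q}\ge1-1/N$, and the induction hypothesis applies.

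Otherwise (2.3) holds. Apply Lemma 2.3, use the induction hypothesis in each $\Omega_j$ of positive probability, and multiply the numbers obtained there by $\omega_j$. ☒

**Lemma 3.2:** For every packing of $\Omega$ there is a cut partition $\mathcal S$ of $\Omega$ with at most $1+(Nk+m)\rho^{-1/\sigma}$ cells such that
$$J_\varphi(\mathcal S)\ge e^{-2}\sum_\ell G_\ell-2\rho\,\mathbb P(\Omega).$$

**Proof:** Equal weights $1/N$ in (2.1) give $\Phi\ge e^{-1}\sum_\ell G_\ell$. Also $(1-1/N)^{N-1}\ge e^{-1}$.

In Lemma 3.1, the cells with $\omega_D^\sigma<\rho$ contribute at most $2\rho\mathbb P(\Omega)$ in total. There are at most $\rho^{-1/\sigma}$ other cells. Keep only the cuts on the branches leading to these cells, and use $\omega_D\le1$ and $\varphi\ge0$. ☒

Lemma 3.2 recovers a fixed fraction of the gain. Applying it repeatedly to what remains, in the spirit of boosting [12], recovers nearly all of it.

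**Theorem 3.1:** Let $N\ge8$ and $0<\delta\le1/2$. Let $\mathcal C=\{C_\ell\}$ be a product partition of $\Xi$ with at most $N$ cells. Let $a_\ell(\xi)=\gamma_\ell\xi+\alpha_\ell$, with $\gamma_\ell\in\Gamma$ and $\alpha_\ell$ real, and put $f=\max_\ell a_\ell$. Then some cut partition $\mathcal S$ with at most $M$ cells satisfies
$$J_f(\mathcal S)\ge\sum_\ell\int_{C_\ell}a_\ell\,d\mathbb P-\delta R.$$
Here $M$ depends only on $N$, $\delta$ and the case below. For an absolute constant $K$,
$$\ln M\le K\ln^2N\,\ln^2(1/\delta)\,\ln\ln(N/\delta)\qquad\text{if $\mathcal C$ is a split partition},\tag{3.1}$$
$$\ln M\le K\ln^2N\,\ln^2(1/\delta)\,\ln^2(N/\delta)\qquad\text{in general}.\tag{3.2}$$

**Proof:** If $R=0$, then $f$ is affine on $\Xi$ and the trivial partition suffices. Otherwise, scale so that $R=1$.

We first remove the dimension. For each pair of nonempty cells, choose an index at which their factors are disjoint. At every index $i$ that was never chosen, enlarge all factors to $\Xi^i$. The enlarged cells are still disjoint, so they equal the original cells, which already cover $\Xi$. We may therefore fix the unchosen components at their means and assume $m\le N^2$.

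Put $\rho=\delta/50$ and $\Delta(\mathcal S)=\sum_\ell\int_{C_\ell}a_\ell\,d\mathbb P-J_f(\mathcal S)$. For a box $\Omega$ of positive probability, let $a_\Omega$ be one of the $a_\ell$ that attains $f$ at $\xi_\Omega$. By the definition of $R$, we have $0\le f-a_\Omega\le1$ on $\Xi$. In particular, $\Delta(\{\Xi\})\le1$.

Given a cut partition $\mathcal S$, apply Lemma 3.2 in each of its cells $\Omega$ with
$$\varphi=f-a_\Omega+\rho\qquad\text{and members}\qquad(C_\ell\cap\Omega,\ a_\ell-a_\Omega).$$
These packings are nested if $\mathcal C$ is a split partition. Their gains sum to at least $\Delta(\mathcal S)$. If $\mathcal S'$ is the resulting refinement, the quantities $J_\varphi$ sum to $J_f(\mathcal S')-J_f(\mathcal S)+\rho$. Hence
$$\Delta(\mathcal S')\le(1-e^{-2})\Delta(\mathcal S)+3\rho.$$
After $T=\lceil e^2\ln(2/\delta)\rceil$ rounds starting from $\{\Xi\}$, we have $\Delta\le\delta/2+3e^2\rho\le\delta$.

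The logarithm of the number of cells is at most
$$T\big[\ln(1+Nk+N^2)+\sigma^{-1}\ln(1/\rho)\big].$$
Since $\Lambda=O(\ln(N/\delta))$ and $k=O(\Lambda^4)$, substituting (2.2) gives (3.1) and (3.2). ☒

## Section 4: Restoring the First-Stage Decision

The partition in Theorem 3.1 depends on the convex function, and hence on $x$. To bound $z$ we need one partition that works for every $x$. We obtain it by carrying a solution of the modified dual over to the new cells.

**Theorem 4.1:** Suppose Assumptions 1 and 2 hold, $N\ge8$ and $0<\delta\le1/2$. For every product partition $\mathcal C$ with at most $N$ cells, there is a cut partition $\mathcal S$ with
$$z(\mathcal S)\ge z(\mathcal C)-\delta R.$$
With a larger absolute constant $K$, its number of cells satisfies (3.1) if $\mathcal C$ is a split partition, and (3.2) in general.

**Proof:** We may assume that some component, say $\xi^1$, is not constant, and we omit all cuts on constant components. Let $(\pi,(\gamma_\ell))$ solve (1.1) for $\mathcal C$, taking any $\gamma_\ell\in\Gamma$ for null cells. Let $M$ be the bound of Theorem 3.1.

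A labelled partition assigns an index $\ell(D)$ to each of its cells $D$. Its profile is the pair $(p,v)$, where
$$p_\ell=\sum_{D:\,\ell(D)=\ell}\mathbb P(D),\qquad v=\sum_D\mathbb P(D)\gamma_{\ell(D)}\xi_D.$$
Let $(p^*,v^*)$ be the profile of $\mathcal C$ with its own labels, so that $z(\mathcal C)=\pi b+v^*$.

Let $\mathcal K$ be the set of profiles of labelled cut partitions with at most $M$ cells, empty cells allowed. There are finitely many choices of tree, indices and labels. For each choice, Assumption 1 makes the profile a continuous function of the cut points, which range over compact intervals. Hence $\mathcal K$ is compact.

We claim that the convex hull of $\mathcal K$ meets the ray $\{(p^*,v):v\ge v^*-\delta R\}$. If not, some linear function $\alpha p+\alpha_0v$ has a maximum on $\mathcal K$ strictly below its infimum on the ray. Necessarily $\alpha_0\ge0$. By compactness we may increase $\alpha_0$ slightly and then scale it to one. Thus
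$$v+\alpha p<v^*+\alpha p^*-\delta R\qquad\text{for all }(p,v)\in\mathcal K.$$
Apply Theorem 3.1 with these $\alpha_\ell$, and label each cell by a function $a_\ell$ that attains $f$ at its mean. The resulting profile has $v+\alpha p=J_f\ge v^*+\alpha p^*-\delta R$, a contradiction.

By Carathéodory's theorem there are at most $N+2$ labelled cut partitions $\mathcal S_j$, each with at most $M$ cells, and probabilities $\tau_j>0$, whose average profile lies on the ray. It remains to combine them into one partition.

Cut $\Xi^1$ at every point at which some $\mathcal S_j$ cuts the first component. Inside each resulting interval $I$ of positive probability, the label that $\mathcal S_j$ gives to $\xi$ does not depend on $\xi^1$. The conditional expectation of $\gamma_{\text{label}}\,\xi$ given $\xi^1=t$ is therefore affine in $t$, with some slope $d_j$.

Divide $I$ into consecutive intervals of conditional probabilities $\tau_j$, arranged in order of increasing $d_j$. Over the interval belonging to $j$, use the cuts and labels of $\mathcal S_j$. This defines a labelled cut partition $\mathcal S$ with at most $(N+2)^2M^2$ cells.

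By independence, its label probabilities are exactly $p^*$. Let $t_j$ be the conditional mean of $\xi^1$ on the interval belonging to $j$. The contribution of $I$ to $v$ exceeds its contribution to the average profile by
$$\mathbb P(\xi^1\in I)\Big[\sum_j\tau_jd_jt_j-\Big(\sum_j\tau_jd_j\Big)\Big(\sum_j\tau_jt_j\Big)\Big].$$
This is nonnegative by Chebyshev's sum inequality, so $v\ge v^*-\delta R$.

Finally, $\sum_D\mathbb P(D)\gamma_{\ell(D)}=\sum_\ell p_\ell^*\gamma_\ell$. Hence $(\pi,(\gamma_{\ell(D)}))$ is feasible in (1.1) for $\mathcal S$, and its value is at least $z(\mathcal C)-\delta R$. ☒

## Section 5: Two Examples

Both examples rest on one observation. If a partition raises the conditional probability of an event in some cells, it must lower that probability in others, and for boxes the lowering can be expensive. In this section, expectations of functions of a cell $D$ are taken with probabilities $\mathbb P(D)$.

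**Lemma 5.1:** For each nonconstant component, let $H^i\subseteq\Xi^i$ have probability $\varepsilon$. Let $\mathcal S$ be a box partition with $M$ cells, and put $\varepsilon_i(D)=\mathbb P(\xi^i\in H^i\mid D)$. Suppose that $\varepsilon_i(D)<\varepsilon$ only when $\mathbb P(\xi^i\in D^i)\le0.6$. Then
$$E\sum_i(\varepsilon_i-\varepsilon)^+\le2\varepsilon\ln M.$$

**Proof:** Since $E\varepsilon_i=\varepsilon$, the left side equals $E\sum_i(\varepsilon-\varepsilon_i)^+$. Each term of this sum is at most $\varepsilon$. Since $\ln(1/0.6)>1/2$, at most $2\ln(1/\mathbb P(D))$ terms are nonzero in the cell $D$. Finally, $E\ln(1/\mathbb P(D))\le\ln M$. ☒

In the first example a firm has $n\ge16$ plants, each making $s=\lceil n\ln n\rceil$ products of its own. The demand for product $i$ deviates from plan by $\xi^i\in[-1,1]$, and correcting the deviation takes $|\xi^i|$ hours. Every plant has $s-1$ spare hours. The firm may lengthen the common working day in advance at cost $1/2$ per hour, or afterwards at cost $1$ per hour. With all variables nonnegative, the model is
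$$\begin{aligned}\min\ &\tfrac12x+E[y_0]\\ \text{s.t. }\ &y_i^+-y_i^-=\xi^i&&\text{for each product }i,\\ &\sum_{i\in\text{plant }j}(y_i^++y_i^-)-x-y_0+y_j'=s-1&&\text{for each plant }j.\end{aligned}\tag{5.1}$$
The recourse cost is
$$\Big(\max_j\sum_{i\in\text{plant }j}|\xi^i|-s+1-x\Big)^+.\tag{5.2}$$
In $\Gamma$, the multipliers of the plant rows are nonpositive and sum to at least $-1$. The multiplier of each product row is bounded in absolute value by that of its plant. Hence Assumption 2 holds and $R\le4s$.

**Theorem 5.1:** There are independent, identically distributed demands with a continuous positive density on $[-1,1]$ for which (5.1) has the following properties.

a) $z_{(EV)}=0$ and $z_{(P)}\le1/2$.

b) Some split partition $\mathcal C$ with at most $2^{s+1}s^n=\exp(O(n\ln n))$ cells has $z(\mathcal C)\ge1/2-1/n$.

c) Every box partition $\mathcal S$ with $M$ cells has $z(\mathcal S)\le2/n+3(\ln M)/n^2$.

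In particular, a box partition with value at least $1/4$ has at least $\exp(n^2/24)$ cells.

**Proof:** Define $\varepsilon$ by $(1-\varepsilon)^s=1/n$. Then $\varepsilon\le(\ln n)/s\le1/n$. Let the $U^i$ be independent and uniform on $[0,1]$, and let $H$ be the middle interval of length $\varepsilon$. Put $\eta^i=-1$, $0$ or $1$ according as $U^i$ lies to the left of $H$, in $H$, or to its right.

Choose a symmetric distribution $F$ with a continuous positive density on $[-1,1]$, so close to the law of $\eta^i$ that $\xi^i=F^{-1}(U^i)$ satisfies $\sum_iE|\xi^i-\eta^i|\le1/n$. Boxes and splits in $\xi$ correspond to boxes and splits in $U$. The function (5.2) is 1-Lipschitz in the $\ell_1$ norm. For every partition of $U$-space and every $x$, replacing $\xi$ by $\eta$ therefore changes the discretized objective by at most $1/n$. In parts (b) and (c) we calculate with $\eta$ and then allow for this error.

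Part (a) follows by taking $x=0$ in (EV) and $x=1$ in (P).

For (b), call a plant busy if none of its products has $U^i\in H$. Examine the plants in order. Within a plant, ask of each product in turn whether $U^i\in H$. At the first affirmative answer, pass to the next plant, and stop if none remains. If all $s$ answers are negative, cut each of these $s$ components at its median and stop. The number of cells is
$$s^n+2^s\sum_{j=0}^{n-1}s^j\le2^{s+1}s^n.$$
A busy plant is found with probability $1-(1-1/n)^n>0.63$. In each cell where this happens, all $s$ conditional means for that plant are $\pm1$. The discretized objective is thus at least
$$\tfrac12x+0.63(1-x)^+\ge\tfrac12+0.13\,|1-x|.\tag{5.3}$$

For (c), take $x=0$, and let $H^i$ correspond to the event $U^i\in H$. For a box $D$, put
$$\psi_j(D)=\mathbb P(\text{plant $j$ is busy}\mid D)=\prod_{i\in\text{plant }j}(1-\varepsilon_i(D)).$$
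We have $|E[\eta^i\mid D]|\le1-\varepsilon_i$ and $1-\sum_{i\in\text{plant }j}\varepsilon_i\le\psi_j$. Hence the recourse cost at the mean of $D$ is at most $\max_j\psi_j(D)$. Since $E\psi_j=1/n$,
$$E\max_j\psi_j\le\frac1n+\sum_jE\Big(\psi_j-\frac1n\Big)^+=\frac1n+\sum_jE\Big(\frac1n-\psi_j\Big)^+.$$
Moreover,
$$\psi_j\ge\frac1n\prod_{i\in\text{plant }j}\Big(1-\frac{(\varepsilon_i-\varepsilon)^+}{1-\varepsilon}\Big)\ge\frac1n\Big(1-\sum_{i\in\text{plant }j}\frac{(\varepsilon_i-\varepsilon)^+}{1-\varepsilon}\Big).$$
Every subinterval of $[0,1]$ longer than $0.6$ contains $H$, so Lemma 5.1 applies. It gives
$$E\max_j\psi_j\le\frac1n+\frac{2\varepsilon\ln M}{n(1-\varepsilon)}\le\frac1n+\frac{3\ln M}{n^2}.$$
☒

The first-stage decisions differ as well. By (5.3), the error bound $1/n$ and Jensen's inequality, every optimal $x$ for $\mathcal C$ or for (P) lies within $8/n$ of $1$. Every optimal $x$ for a box partition $\mathcal S$ is at most $2z(\mathcal S)$, which tends to $0$ whenever $\ln M=o(n^2)$.

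**Corollary 5.1:** Let $M(N)$ be the least number with the following property. In every problem satisfying Assumptions 1 and 2, for every split partition $\mathcal C$ with at most $N$ cells, some cut partition with at most $M(N)$ cells has value at least $z(\mathcal C)-R/\ln^2N$. There are absolute constants $c_1,c_2>0$ such that, for all large $N$,
$$c_1\frac{\ln^2N}{(\ln\ln N)^2}\le\ln M(N)\le c_2\ln^2N\,(\ln\ln N)^3.$$
The same bounds hold if box partitions are allowed in place of cut partitions.

**Proof:** The upper bound is Theorem 4.1 with $\delta=1/\ln^2N$. For the lower bound, take the largest $n$ with $2^{s+1}s^n\le N$. Then $n=\Theta(\ln N/\ln\ln N)$ and $R\le4s=O(\ln N)$. For large $N$, the required value in Theorem 5.1 exceeds $1/4$, so $\ln M(N)\ge n^2/24$. ☒

The second example shows that Theorem 4.1 needs the freedom to choose the cut point. Hiller's first algorithm has this freedom, while his second always cuts at the conditional mean.

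**Theorem 5.2:** Let $m\ge2$ be a power of two. There is a problem satisfying Assumptions 1 and 2, with $\xi$ uniform on $[0,1]^m$ and $R\le2m$, in which some cut partition with $m+1$ cells has value greater than $0.3$. Every partition with $M$ cells obtained by cutting only at conditional means has value at most $4(\ln M)/m$.

**Proof:** Fix $x=1-1/m$ by the first-stage constraint. Minimize $E[my_0]$ subject to $x+y_0-y_i=\xi^i$ for all $i$, with $y\ge0$. Then $\Gamma=\{\gamma\ge0:\sum_i\gamma_i\le m\}$, so $R\le2m$. The recourse cost is $m(\max_i\xi^i-1+1/m)^+$, which is at most $1$.

Cut the components in turn at $1-1/m$, stopping as soon as one exceeds this value. This gives $m+1$ cells and value $\frac12(1-(1-1/m)^m)>0.3$.

Cuts at conditional means produce boxes with dyadic sides. Take $H^i=[1-1/m,1]$ and $\varepsilon=1/m$. Every proper dyadic side has length at most $1/2$, so Lemma 5.1 applies. The recourse cost at the center of such a box is positive only if some side lies within $H^i$, and in that case $\varepsilon_i=1$. The cost is therefore at most $2\sum_i(\varepsilon_i-\varepsilon)^+$, whose expectation is at most $4(\ln M)/m$. ☒

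Thus, at accuracy $\delta=1/(20m)$, cuts at the mean need at least $e^{m/20}$ cells to match $m+1$ freely cut cells.

## Conclusion

Interval cuts are a real restriction on independence-preserving refinement. A split can record that a demand is extreme without recording its sign, whereas a box must record both. Example (5.1) turns this difference into a superpolynomial gap, in the decision as well as in the value. Under Assumptions 1 and 2, convexity keeps the gap quasi-polynomial in $N/\delta$ in every dimension. For split partitions at accuracy $R/\ln^2N$, our two bounds on $\ln M$ agree up to powers of $\ln\ln N$.

Theorem 4.1 is an existence result, and it does not say that a particular selection rule finds the cuts. For product partitions that are not built by successive splits, our results leave the power of $\ln N$ between 2 and 4 at the same accuracy. The densities in Theorem 5.1 are sharply peaked, and we do not know whether splits keep a superpolynomial advantage over cuts when the data are uniform.
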